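\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|\mkern-8mu\sim}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coBH}{\mathsf{coBH}}
\newcommand{\Ltwo}{\mathsf{L}_2^p}
\newcommand{\Stwo}{\mathsf{S}_2^p}
\newcommand{\SE}{\textsc{SuccEnt}}
\newcommand{\LOP}{\textsc{LOP}}
\newcommand{\Least}{\textsc{Least}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pools}{\mathcal{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\para}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\problemdef}[3]{\begin{center}\begin{tabular}{lp{9cm}}\toprule
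\textbf{Problem:}&#1\\\midrule\textbf{Input:}&#2.\\\textbf{Question:}&#3?\\\bottomrule
\end{tabular}\end{center}}

\title{Complexity Trichotomies for Preferential Reasoning\\ over Succinct Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of KLM-style preferential entailment from a model given by circuits, according to its preference order. Fix any class of finite partial orders, and promise that the input order arises from one of them by omitting and duplicating elements. Then entailment is complete for a level of the Boolean hierarchy, or lies in $\Stwo$ and is Turing-hard for the Linear Ordering Principle, or is $\Pi_2^p$-complete. The third case consists of the classes that validate no $k$-ary weakening of Disjunctive Rationality. For ranked orders, entailment is Turing equivalent to the Linear Ordering Principle. For interval orders, it has no black-box reduction to that principle. A second trichotomy covers every fixed order on $\Q^d$ defined by linear inequalities, with costs computed in binary: entailment is complete for a level of the Boolean hierarchy, for $\Delta_2^p$, or for $\Pi_2^p$. Both trichotomies hold for propositional logic with classical and with team semantics. For propositional dependence logic they hold under a known condition for System~P, whereas the unrestricted problem is $\Pi_2^p$-complete whatever the order.
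\end{abstract}

\section{Introduction}

A preferential model in the sense of Kraus, Lehmann and Magidor (1990) (KLM) consists of states, labelled by interpretations, and a strict partial order that says which states are more normal. It supports the inference $\varphi\nm\psi$ if the most normal states satisfying $\varphi$ satisfy $\psi$. Much of the theory concerns the effect of restricting the order. Ranked orders yield Rational Monotony (Lehmann and Magidor 1992). Interval orders yield the weaker postulate of Disjunctive Rationality (Freund 1993; Booth and Varzinczak 2021).

Sauerwald, Meier and Kontinen (2025) (SMK) brought preferential reasoning to team semantics, a line continued by Kontinen, Meier and Sauerwald (2026). SMK also asked how hard it is to draw an inference from a given model. For models represented by circuits, they placed this problem between $\Delta_2^p$ and $\Pi_2^p$. For classical logic and one fixed order, the lexicographic one, they proved $\Delta_2^p$-completeness. This paper studies the dependence on the order in general.

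\para{Motivation.}
The complexity of reasoning from preferred models has mostly been determined one order at a time. Minimising cardinality leads to $\Theta_2^p$ (Eiter and Gottlob 1992), and lexicographic minimisation leads to $\Delta_2^p$ (Krentel 1988). Both classes recur in choice logics (Bernreiter, Maly and Woltran 2021). Minimising by inclusion leads to $\Pi_2^p$ (Eiter and Gottlob 1993), which already makes the unrestricted succinct problem $\Pi_2^p$-hard. Dichotomies such as that of Kirousis and Kolaitis (2004) keep the order fixed and vary the formulas.

These results do not say which features of an order determine its complexity, or whether the familiar classes are the only possibilities. Nor do they say which rationality postulates make reasoning cheaper.

\para{Contributions.}
Our answers use two parameters of an order: the length $\lambda$ of its longest semi-ladder and the length $\mu$ of its longest matching (Definition~\ref{def:par}). Table~\ref{tab:results} gives an overview.
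\begin{itemize}
\item{[\emph{Classes of Orders.}]} We prove a trichotomy for all classes of finite orders, where models may omit and duplicate elements (Theorem~\ref{thm:classes}). Unless the polynomial hierarchy collapses, entailment is in $\Sigma_2^p$ exactly when the class validates a $k$-ary weakening of Disjunctive Rationality (Corollary~\ref{cor:threshold}).
\item{[\emph{Two Rationality Postulates.}]} Entailment for ranked orders is Turing equivalent to the Linear Ordering Principle, which defines the class $\Ltwo$ of Korten and Pitassi (2024) (Theorem~\ref{thm:ranked}). For black-box reductions, interval orders are strictly harder (Theorem~\ref{thm:sep}).
\item{[\emph{Fixed Orders.}]} For every order on cost vectors of fixed dimension that is defined by linear inequalities, we prove matching upper and lower bounds (Theorem~\ref{thm:fixed}). This covers weighted sums, thresholds, and lexicographic, leximin and Pareto comparison.
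\item{[\emph{Team Logics.}]} The classifications transfer to propositional logic with team semantics. They transfer to propositional dependence logic under SMK's condition $(\triangle)$ for System~P (Corollary~\ref{cor:teams}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
\textbf{Condition}&\textbf{Complexity}&\textbf{Example}\\\midrule
\multicolumn{3}{l}{\emph{Class of orders, comparison by a circuit (Thm.~\ref{thm:classes})}}\\
$\lambda=k<\infty$&$\coBH_{2k+1}$-complete&$k+1$ ranks\\
$\lambda=\infty$, $\mu<\infty$&$\in\Stwo$, $\Ltwo$-hard (Turing)&ranked, interval\\
$\mu=\infty$&$\Pi_2^p$-complete&forests\\\midrule
\multicolumn{3}{l}{\emph{Fixed semilinear order, binary costs (Thm.~\ref{thm:fixed})}}\\
$\lambda=k<\infty$&$\coBH_{2k+1}$-complete&$k+1$ ranks\\
$\lambda=\infty$, a.m.\ bounded&$\Delta_2^p$-complete&leximin\\
a.m.\ unbounded&$\Pi_2^p$-complete&Pareto on $\Q^2$\\\bottomrule
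\end{tabular}
\caption{The two trichotomies; a.m.\ is the length of arithmetic matchings.}
\label{tab:results}
\end{table}

The two parameters are not new. They are the semi-ladder index and the co-matching index of the relation $\not\prec$, which Fabia\'nski et al.\ (2019) use for parameterised domination problems. Lemma~\ref{lem:upper} adapts their arguments. Korten and Pitassi (2024), Hirsch and Volkovich (2026) and Fleming et al.\ (2026) compare the Linear Ordering Principle with range avoidance and approximate counting. The problem behind Theorem~\ref{thm:sep} is instead a succinct relative of the nuts-and-bolts problem (Alon et al.\ 1994).

Sections~\ref{sec:prelim} and~\ref{sec:background} fix the terminology. Section~\ref{sec:classes} treats classes of orders, and Section~\ref{sec:sep} compares ranked and interval orders. Fixed orders follow in Section~\ref{sec:fixed} and team logics in Section~\ref{sec:teams}.

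\section{Preliminaries}\label{sec:prelim}

\para{Logics.}
Formulas are built from literals, $\top$ and $\bot$ by $\land$ and $\lor$. In $\CPL$ they are evaluated classically on valuations. In $\TPL$ they are evaluated on \emph{teams}, that is, sets of valuations. A team satisfies a literal or a constant if all its members do. It satisfies $\varphi\land\psi$ if it satisfies both conjuncts, and $\varphi\lor\psi$ if it is the union of a team satisfying $\varphi$ and a team satisfying $\psi$. Thus a team satisfies a $\TPL$-formula if and only if each member does classically.

$\PDL$ adds atoms ${=}(\vec p,q)$, which hold if any two members agreeing on $\vec p$ agree on $q$. Satisfaction in $\PDL$ is preserved under subteams. Until Section~\ref{sec:teams}, the underlying logic is $\CPL$.

\para{Computational Complexity.}
Our problems have promises. An algorithm need only be correct on inputs that keep the promise, and our hardness proofs produce only such inputs. Reductions are polynomial-time many-one unless stated otherwise.

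A language is in the level $\coBH_r$ of the Boolean hierarchy if there are $\NP$ sets $L_1\supseteq\dots\supseteq L_r$ such that it consists of the inputs lying in an even number of them (Cai et al.\ 1988). In particular, $\coBH_1=\mathsf{coNP}$. Deciding whether the clique number of a graph is even is $\Theta_2^p$-complete (Wagner 1987). Deciding whether the largest satisfying assignment of a formula is even is $\Delta_2^p$-complete (Krentel 1988). Here assignments are read as binary numbers, and the value is $0$ for an unsatisfiable formula.

A problem is in $\Stwo$ if there is a polynomial-time predicate $V$ such that $\exists y\forall z\,V(x,y,z)$ holds for yes-instances $x$, and $\exists z\forall y\,\neg V(x,y,z)$ holds for no-instances. The strings $y,z$ have polynomial length (Canetti 1996; Russell and Sundaram 1998).

The \emph{Linear Ordering Principle} ($\LOP$) is a search problem. Given a circuit for a relation $<$ on $\{0,1\}^m$, one has to return an element below all others, or at most three elements that violate the axioms of a strict linear order. The class $\Ltwo$ consists of the languages that reduce to $\LOP$ by polynomial-time Turing reductions. By Korten and Pitassi (2024) and Cai (2007),
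\[
\Delta_2^p\cup\mathsf{MA}\subseteq\Ltwo\subseteq\Stwo\subseteq\mathsf{ZPP}^{\NP}\subseteq\Sigma_2^p\cap\Pi_2^p .
\]

We also use a decision version, $\Least$. Its input is a circuit promised to compute a strict linear order on $\{0,1\}^m$, and a circuit that marks some strings. The question is whether the least string is marked.

$\Least$ and $\LOP$ are Turing equivalent. One call to $\LOP$ decides $\Least$. Conversely, satisfiability reduces to $\Least$ by marking the satisfying assignments and putting them first. So $\Least$ lets us search for a violation. If there is none, $m$ further calls reveal the bits of the least string.

\section{Background on Succinct Preferential Models}\label{sec:background}

By an \emph{order} we mean a strict partial order. A finite \emph{preferential model} is a triple $\langle S,\ell,\prec\rangle$, where $\prec$ is an order on a finite set $S$ of states and $\ell$ labels each state by an interpretation. We have $\varphi\nm\psi$ if every state that is minimal among those satisfying $\varphi$ satisfies $\psi$.

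Following SMK, a model is \emph{succinct} if $S\subseteq\{0,1\}^m$ and circuits are given for $S$, $\ell$ and $\prec$. A team is output as a list of valuations.

A model has \emph{shape} $Q$, for an order $Q$, if there is a map $\pi\colon S\to Q$ such that $s\prec t$ holds if and only if $\pi(s)\prec\pi(t)$. So its order arises from $Q$ by omitting and duplicating elements. For instance, a model is \emph{ranked} if it has the shape of a chain. Throughout, $\C$ is a class of finite orders with at least one non-empty member.

\problemdef{$\SE(\C)$}{Formulas $\varphi,\psi$ and a succinct model, promised to have a shape in $\C$}{Does $\varphi\nm\psi$ hold}

The shape and the map $\pi$ are not part of the input. For an instance, let $A$ be the set of states that satisfy $\varphi$ but not $\psi$, and let $B$ be the set of states that satisfy both. Membership in $A$ and in $B$ is decidable in polynomial time. A set \emph{dominates} $A$ if every state in $A$ lies strictly above one of its members.

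\begin{lemma}\label{lem:dom}
We have $\varphi\nm\psi$ if and only if $B$ dominates $A$.
\end{lemma}
\begin{proof}
If $B$ dominates $A$, no state of $A$ is minimal in $A\cup B$. Conversely, let $\varphi\nm\psi$. Each $a\in A$ is then non-minimal in the finite set $A\cup B$. So it lies above a minimal state, which belongs to $B$.
\end{proof}

In particular, $\SE(\C)\in\Pi_2^p$.

\begin{definition}\label{def:par}
A sequence $a_1,b_1,a_2,b_2,\dots$ in an order, with an even or odd number of terms, is \emph{alternating} if $b_i\prec a_i$ whenever $b_i$ is present, and $b_j\not\prec a_i$ for $j<i$. With $2k$ terms it is a \emph{semi-ladder} of length $k$. A semi-ladder is a \emph{matching} if $b_j\not\prec a_i$ for all $j\ne i$.

For an order or a class of orders, $\lambda$ and $\mu$ denote the suprema of the lengths of its semi-ladders and of its matchings, respectively.
\end{definition}

Clearly $\mu\le\lambda$, and the parameters of a model are at most those of its shape. We will use two further observations.

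First, every semi-ladder in a non-empty order extends by one term. Append a minimal element of $\{b_1,\dots,b_k\}$, or any element if $k=0$.

Second, the terms of a matching are distinct, and the only relations among them are $b_i\prec a_i$. Indeed, suppose $x\preceq y$ with $x\in\{a_i,b_i\}$, $y\in\{a_j,b_j\}$ and $i\neq j$. Then $b_i\preceq a_j$. But $b_i\prec a_j$ is excluded, and $b_i=a_j$ would give $b_j\prec a_i$.

\section{On the Relationship of Postulates to Complexity}\label{sec:classes}

Our first main result covers every class of orders.

\begin{theorem}\label{thm:classes}
Let $\C$ be a class of finite orders with a non-empty member.
\begin{enumerate}[(i)]
\item If $\lambda(\C)=k<\infty$, then $\SE(\C)$ is $\coBH_{2k+1}$-complete.
\item If $\lambda(\C)=\infty$ and $\mu(\C)<\infty$, then $\SE(\C)$ is in $\Stwo$ and $\Least$ reduces to it. Hence it is $\Ltwo$-hard under Turing reductions.
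\item If $\mu(\C)=\infty$, then $\SE(\C)$ is $\Pi_2^p$-complete.
\end{enumerate}
All lower bounds hold for the fixed query $\top\nm p$.
\end{theorem}

The proof rests on three lemmata. The first yields the upper bounds. Its part (a) is a mind-change argument (cf.\ Beigel 1991).

\begin{lemma}\label{lem:upper}
For an instance, let $T$ be the largest number of terms of an alternating sequence with all $a_i\in A$ and all $b_i\in B$.
\begin{enumerate}[(a)]
\item We have $\varphi\nm\psi$ if and only if $T$ is even.
\item If $B$ dominates $A$, so does a subset of $B$ of size at most $\mu(S,\prec)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $b_i$ of an alternating sequence are distinct, so a longest sequence exists. If it ends in $a_i$, then no $b\in B$ lies below $a_i$, since $b$ could be appended. Otherwise its terms from $B$ dominate $A$, since an undominated state could be appended. Now apply Lemma~\ref{lem:dom}.

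(b) Let $\{b_1,\dots,b_k\}\subseteq B$ be inclusion-minimal among the sets that dominate $A$. For each $i$, some $a_i\in A$ lies above $b_i$ and above no other $b_j$. This is a matching.
\end{proof}

The next two constructions will be reused in Section~\ref{sec:fixed}. In both, the states are ordered through a map $\pi$ into an order $Q$.

\begin{lemma}\label{lem:constr}
\begin{enumerate}[(a)]
\item Let $c_1,\dots,c_K$ be alternating in $Q$. Let $S$ be a finite set of pairs $(t,w)$ whose first components form the set $\{1,\dots,T\}$, where $0\le T\le K$. Put $\pi(t,w)=c_t$, and make $p$ true at $(t,w)$ if and only if $t$ is even. Then $\top\nm p$ if and only if $T$ is even.
\item Let $(a_x,b_x)_{x\in\{0,1\}^n}$ be a matching in $Q$, and let $\chi(x,w)$ be a formula. Take as states all $x$, with $\pi(x)=a_x$ and $p$ false, and all models $(x,w)$ of $\chi$, with $\pi(x,w)=b_x$ and $p$ true. Then $\top\nm p$ if and only if $\forall x\exists w\,\chi$ holds.
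\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:dom}. In (a), if $T$ is even, every state with odd $t$ lies above one with first component $t+1$. If $T$ is odd, no $c_t$ with even $t<T$ lies below $c_T$. In (b), $(x',w)$ lies below $x$ exactly when $x'=x$.
\end{proof}

\begin{lemma}\label{lem:least}
If $\lambda(\C)=\infty$ and $\mu(\C)<\infty$, then $\Least$ reduces to $\SE(\C)$.
\end{lemma}
\begin{proof}
In a semi-ladder, colour a pair of indices $i<j$ by the relations that hold, in either direction, between $a_i,b_i$ and $a_j,b_j$. There are finitely many colours. By Ramsey's theorem, there is a colour $\gamma$ such that members of $\C$ contain arbitrarily long semi-ladders all of whose pairs have colour $\gamma$. As $\mu(\C)<\infty$, this colour includes $b_j\prec a_i$ for $i<j$.

Given an instance of $\Least$, let $z_1,\dots,z_K$ be its strings from greatest to least. Consider a semi-ladder of colour $\gamma$ and length $K$. The states of our model are the strings. If $z_i$ is marked, put $\pi(z_i)=b_i$ and make $p$ true. Otherwise put $\pi(z_i)=a_i$ and make $p$ false.

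For $z\ne z'$, whether $\pi(z)\prec\pi(z')$ is determined by $\gamma$, the two marks, and the comparison of $z$ with $z'$. So we can write down a circuit for the order without computing $\pi$.

If $z_K$ is marked, it lies below every unmarked state. If not, no marked state lies below it. Hence $\top\nm p$ holds if and only if $z_K$ is marked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
(i) Let $L_t$ be the set of inputs with $T\ge t$. These sets are nested and in $\NP$, and the promise gives $T\le 2k+1$. So membership follows from Lemma~\ref{lem:upper}(a).

For hardness, let $L_1\supseteq\dots\supseteq L_{2k+1}$ be arbitrary $\NP$ sets. Fix an alternating sequence with $2k+1$ terms in a member of $\C$. Apply Lemma~\ref{lem:constr}(a) to the pairs $(t,w)$ in which $w$ certifies that the input is in $L_t$. The order is computed from a fixed finite table.

(ii) Let $y$ list at most $\mu(\C)$ strings, and let $z$ be a single string. The predicate accepts if $z\notin A$, or if some listed string is in $B$ and lies below $z$. For a yes-instance, Lemma~\ref{lem:upper}(b) gives a list that is accepted with every $z$. For a no-instance, an undominated $z\in A$ is rejected with every list. Hardness is Lemma~\ref{lem:least}.

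(iii) Use Lemma~\ref{lem:constr}(b). A matching carries no relations other than $b_x\prec a_x$. So the order of the model consists of the pairs $(x,w)\prec x$ and has a small circuit.
\end{proof}

\para{The Threshold Postulates.}
The boundary of case (iii) has a logical meaning. For $k\ge1$, consider the postulate
\begin{equation}
\text{if }\ \varphi_0\lor\dots\lor\varphi_k\nm\psi,\ \text{ then }\ \textstyle\bigvee_{j\ne i}\varphi_j\nm\psi\ \text{ for some }i.\tag{DR$_k$}
\end{equation}
(DR$_1$) is Disjunctive Rationality. A finite order \emph{validates} a postulate if the postulate holds under every labelling of its elements by valuations.

\begin{proposition}\label{prop:dr}
A finite order $Q$ validates \textup{(DR$_k$)} if and only if $\mu(Q)\le k$.
\end{proposition}
\begin{proof}
Suppose (DR$_k$) fails. For each $i$, choose a state $a_i$ that is minimal for $\bigvee_{j\ne i}\varphi_j$ and falsifies $\psi$. It is not minimal for the full disjunction, so some $b_i\prec a_i$ satisfies $\varphi_i$. Minimality of $a_i$ gives $b_j\not\prec a_i$ for $j\ne i$. Thus $\mu(Q)\geq k+1$.

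Conversely, take a matching $(a_i,b_i)_{0\le i\le k}$. Make $p_i$ true exactly at $b_i,a_0,\dots,a_k$, and make $q$ true exactly at $b_0,\dots,b_k$. Then $\bigvee_j p_j\nm q$. However, $a_i$ is minimal for $\bigvee_{j\ne i}p_j$ and falsifies $q$.
\end{proof}

For $k=1$ this recovers the known correspondence with interval orders, which are the finite orders with $\mu\le1$ (Fishburn 1970). Together with Theorem~\ref{thm:classes}, it gives the following.

\begin{corollary}\label{cor:threshold}
If there is a $k$ such that all members of $\C$ validate \textup{(DR$_k$)}, then $\SE(\C)\in\Stwo$. Otherwise it is $\Pi_2^p$-complete, and so it is not in $\Sigma_2^p$ unless the polynomial hierarchy collapses.
\end{corollary}

\section{Rational Monotony and Disjunctive Rationality}\label{sec:sep}

Ranked orders and interval orders both fall under case (ii). We show that the lower bound of that case is exact for the former. For the latter, black-box reductions cannot make it exact.

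\begin{theorem}\label{thm:ranked}
Entailment for succinct ranked models is many-one equivalent to $\Least$, and hence Turing equivalent to $\LOP$.
\end{theorem}
\begin{proof}
Chains have $\lambda=\infty$ and $\mu=1$, so Lemma~\ref{lem:least} gives one reduction. For the other, order $A\cup B$ by $\prec$. Incomparable states have equal rank. Among them, put $A$ before $B$ and break the remaining ties lexicographically. Put all other strings last, in lexicographic order, and mark the strings outside $A$. This order is linear, and its least string is marked if and only if $\varphi\nm\psi$.
\end{proof}

So extending SMK's $\Delta_2^p$ bound from the lexicographic order to all ranked orders would prove $\mathsf{MA}\subseteq\Delta_2^p$.

\para{Black-Box Reductions.}
Fix a set of $N$ \emph{names}. A \emph{word} is a sequence of distinct names, each marked or unmarked. It describes a model whose states are the names that occur in it, with $p$ true at the marked ones. We put $b\prec a$ if $b$ is marked, $a$ is unmarked, and $b$ occurs after $a$. This is an interval order, since a matching of length two would make the order of occurrence cyclic. For a non-empty word, $\top\nm p$ holds if and only if the last name is marked.

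A \emph{query} asks for the status of a name (absent, marked or unmarked), or whether $x\prec y$. It \emph{inspects} the names it mentions. A \emph{$d$-tree} is a decision tree that inspects at most $d$ names on every branch. Its run depends only on the status of the inspected names, and on the relative position of inspected names with different marks.

A \emph{$d$-instance} of $\LOP$ is a non-empty set $U$ with $|U|\le2^d$, together with a $d$-tree for each $\{u,v\}\subseteq U$ that decides both $u<v$ and $v<u$. We call its run the \emph{comparison} of $u$ and $v$.

A \emph{$d$-bounded reduction} is a deterministic procedure with at most $d$ adaptive steps. Each step runs a $d$-tree or receives a solution of a $d$-instance. The output must be correct whichever solutions are received. Consider a polynomial-time Turing reduction that uses the circuits of the model only as oracles, also inside the circuits it passes to $\LOP$. It is $d$-bounded with $d$ polynomial in $\log N$.

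\begin{theorem}\label{thm:sep}
There is a constant $c>0$ such that, for all large $N$, every $d$-bounded reduction that decides $\top\nm p$ on all words has $d\ge N^c$. Thus entailment for interval orders has no polynomial-time black-box Turing reduction to $\LOP$, or to entailment for ranked orders.
\end{theorem}

We may assume $d\ge\log_2N$. In the rest of this section, $\poly$ denotes a quantity bounded by an absolute polynomial in $d$. Put
\[
k=100d,\qquad \varepsilon=\frac1{100dk},\qquad \rho=\frac{\varepsilon}{100k}.
\]

Names with the same mark cannot be compared. So one word can be slid past another by small steps that no single comparison detects. The first lemma combines this with transitivity. It produces a block $G$ and an element $v$ that often wins against a given competitor, although the competitor's names come after $G$.

\begin{lemma}\label{lem:slide}
Let $P$ be a word, and let $\Lambda$ be a set of names not in $P$. Suppose a $d$-instance is a linear order on $PF$ for every word $F$ over $\Lambda$. Then there are a set $R\subseteq\Lambda$ and a non-empty list of pairs $(v,G)$, with $v\in U$ and $G$ a word over $R$, such that:
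\begin{enumerate}[(a)]
\item $|R|$ and the length of the list are $\poly$;
\item for every $u\in U$ and every word $H$ over $\Lambda\setminus R$ of length at most $k$, at least a sixth of the pairs satisfy $v\le u$ on $PGH$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Candidates.} Take slots $1,\dots,2k$, the odd ones marked and the even ones unmarked. A \emph{candidate} is a pair $(v,G)$, where $v\in U$ and $G$ fills some slots with distinct names from $\Lambda$, at most one per slot. We also read $G$ as a word. Every word over $\Lambda$ of length at most $k$ arises in this way. There are at most $2^{\poly}$ candidates.

Let $(v,G)$ and $(v',G')$ have no common name. Their \emph{duel} is the comparison of $v$ and $v'$ on the word that consists of $P$, followed by the names of $G$ and $G'$ in the order of their slots. Names in the same slot have the same mark, so their order is immaterial. We say that $(v,G)$ \emph{beats} $(v',G')$ if they share a name, or if $v\le v'$ in their duel.

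Of any two candidates, equal or not, at least one beats the other. By the minimax theorem, every non-empty set of candidates therefore carries a distribution that beats each of its members with probability at least $1/2$. Sample from it and apply Hoeffding's inequality and a union bound, as in Lipton and Young (1994). This gives a list of a fixed length $h=\poly$ such that each member of the set is beaten by at least a third of the list.

\emph{Layers.} Put $r=4k$ and $L=180rd^2$. We build $L+6dr(d+1)$ lists $D_1,D_2,\dots$, called layers, and retire names as we go. Let $D_t$ be a list as above for the set of candidates that use no retired name. Then retire the names in $D_t$, and all names of $\Lambda$ inspected in duels between $D_t$ and earlier layers. Let $R$ be the set of all names retired in the end. Different layers have disjoint names, and:
\begin{quote}
$(*)$ A duel between layers $s<t$ inspects no name of a layer after $t$, and no name of $\Lambda\setminus R$.
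\end{quote}
The required list is the concatenation of the first $L$ layers. Thus (a) holds.

\emph{Chains.} Fix $u$ and $H$ as in (b), and regard $c_0=(u,H)$ as a candidate. Split the layers after $D_L$ into $6d$ groups of $r(d+1)$ consecutive layers. In each group, choose candidates $c_1,\dots,c_r$ from layers of decreasing index such that $c_i$ beats $c_{i-1}$. In doing so, skip every layer that has a name inspected by a previous duel of this chain.

This is possible. At most $rd$ layers are skipped, and $c_{i-1}$ used no retired name when the layer of $c_i$ was built. By the skipping rule and $(*)$, no duel of a chain inspects a name of a third member of that chain.

Now pick $c=(v,G)$ uniformly from the first $L$ layers. It beats the last member of each chain with probability at least $1/3$. So, with probability at least $1/5$, it beats more than $d$ of the $6d$ last members. The duels of all chains inspect at most $6rd^2$ names, so they inspect a name of $G$ with probability at most $1/30$. Hence, with probability at least $1/6$, the first event occurs and the second does not. Fix such a $c$.

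The comparison of $v$ and $u$ on $PGH$ inspects at most $d$ names. So there is a chain for which $c$ beats $c_r$ and this comparison inspects no name of $c_1,\dots,c_r$. Put $c_{r+1}=c$. By the choice of $c$ and by $(*)$, no duel between consecutive members of $c_0,\dots,c_{r+1}$ inspects a name of a third member.

\emph{Sliding.} Give the name in slot $s$ of $c_i$ the position $s-i/2$. Let $Z$ consist of $P$, followed by all these names in order of position, with ties broken arbitrarily. For consecutive candidates, names in different slots still appear in the order of their slots. So every duel of the chain has the same run on $Z$. The instance is a linear order on $Z$, and therefore $v\le u$ on $Z$.

Since $(r+1)/2>2k$, all of $G$ precedes all of $H$ in $Z$. Thus $Z$ arises from $PGH$ by inserting names that the comparison of $v$ and $u$ on $PGH$ does not inspect. Hence $v\le u$ on $PGH$.
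\end{proof}

We turn this into an adversary argument. A \emph{condition} $(P,\Pools)$ consists of a word $P$ and a non-empty family $\Pools$ of \emph{pools}. The pools are sets of names not in $P$, all of the same size $n$. The \emph{extensions} of the condition are the words $PF$ with $F$ a word over some pool. Its \emph{surplus} is $\log_2(|\Pools|\rho^n)$. A \emph{refinement} is a condition all of whose extensions are extensions of the original one. We use four kinds of refinement.
\begin{enumerate}[(R1)]
\item Keeping a fraction $2^{-t}$ of the pools costs $t$ units of surplus.
\item If all pools contain $R$, we may delete $R$ from them and append any word over $R$ to $P$, at no cost.
\item Any $t$ names can be removed from all pools at cost at most $t$. Keep the pools that have the most frequent intersection with these names, and delete that intersection.
\item At no cost, $\Pools$ can be made \emph{spread}: each set $J$ lies in at most a fraction $\rho^{|J|}$ of the pools. Take a maximal $R$ that lies in at least a fraction $\rho^{|R|}$ of the pools, keep those pools, and delete $R$.
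\end{enumerate}
Step (R4) is standard in work on sunflowers (Alweiss et al.\ 2021).

\begin{lemma}\label{lem:force}
For every condition and every $d$-instance, there are a refinement of cost $\poly$ and a single solution that is valid on all extensions of the refinement.
\end{lemma}
\begin{proof}
Suppose first that at least half of the pools admit a word $F$ such that linearity is violated on $PF$. A violation involves at most three trees. After deleting uninspected names, we thus have $|F|\le3d$. There are at most $2^{\poly}$ choices of $F$ and the violation. Keep the pools with the most frequent choice, and append $F$ by (R2). Then remove the names inspected by the three trees, by (R3). The violation now persists on all extensions.

Otherwise, keep the other pools. The instance is then a linear order on every extension. A \emph{cover} is a set $\mathcal S$ of pairs $(u,H)$ with the following property: for every extension $PF$ there is $(u,H)\in\mathcal S$ such that $u$ is least on $PF$ and $H$ is a subsequence of $F$. Its \emph{weight} is $\Phi=\sum_{(u,H)\in\mathcal S}\varepsilon^{|H|}$.

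We start with the cover $U\times\{\langle\rangle\}$, where $\langle\rangle$ is the empty word. Its weight is at most $2^d$. We then perform $k$ rounds. Each costs $\poly$, increases the maximal length of the words $H$ by at most one, and leaves weight at most $0.99\Phi+1$.

\emph{One round.} Make $\Pools$ spread. For each pool $\Lambda$, fix a set $R$ and a list as in Lemma~\ref{lem:slide}, and call these data $\tau(\Lambda)$. A pool $\Lambda$ and a pair $(v,G)$ from its list determine the refinement
\[
P'=PG,\qquad \Pools'=\{\Lambda'\setminus R\mid \Lambda'\in\Pools,\ \tau(\Lambda')=\tau(\Lambda)\}.
\]
Let $\mathcal S'$ contain $(v,\langle\rangle)$ and, for each $(u,H)\in\mathcal S$ with $u\ne v$, the following pairs.
\begin{enumerate}[(1)]
\item If $H$ shares a name with $G$: the pair $(u,H')$, where $H'$ is $H$ without the names of $G$.
\item If $H$ is over a member of $\Pools'$ and $u<v$ on $P'H$: the pair $(u,H)$.
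\item If $H$ is over a member of $\Pools'$ and $v<u$ on $P'H$: all pairs $(u,H')$, where $H'$ arises from $H$ by inserting one name inspected in that comparison, at any place and with either mark.
\end{enumerate}

We check that $\mathcal S'$ is a cover. Let $u\ne v$ be least on an extension $PGF$. Take $(u,H)\in\mathcal S$ with $H$ a subsequence of $GF$. If $H$ meets $G$, rule (1) applies. Otherwise $H$ is a subsequence of $F$, and rule (2) or (3) applies. In case (3), the comparison has different outcomes on $P'H$ and $P'F$. So on $P'H$ it inspects a name of $F$ that is missing from $H$, and one of the new pairs is as required.

Choose $\Lambda$ and then $(v,G)$ uniformly. We bound the expected weight that a pair $(u,H)$ contributes. As $G$ is over $\Lambda$ and $\Pools$ is spread, rule (1) contributes at most
\[
\sum_{\emptyset\ne J\subseteq H}\rho^{|J|}\varepsilon^{|H|-|J|}\le\bigl((1+\rho/\varepsilon)^k-1\bigr)\varepsilon^{|H|}\le0.02\,\varepsilon^{|H|}.
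\]
Whether $H$ is over a member $\Lambda'\setminus R$ of $\Pools'$ depends only on $\tau(\Lambda)$. If it is, Lemma~\ref{lem:slide} for $\Lambda'$ shows that rule (2) contributes at most $\frac56\varepsilon^{|H|}$ on average over the list. Rule (3) contributes at most $2dk\,\varepsilon^{|H|+1}=0.02\,\varepsilon^{|H|}$.

So the three rules give expected weight at most $0.88\Phi$. By Markov's inequality, for at least a ninth of the pools the average over the list is at most $0.99\Phi$. This average depends only on $\tau(\Lambda)$, which takes at most $2^{\poly}$ values. Choose the most frequent value among these pools, and a pair $(v,G)$ that is no worse than average. This completes the round.

\emph{After the rounds.} We now have $\Phi\le0.99^k2^d+100\le101$. Make $\Pools$ spread once more. The fraction of pools that contain all names of some non-empty $H$ in the cover is at most $(\rho/\varepsilon)\Phi<1/2$. Discard these pools.

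On every remaining extension, the least element is one of the at most $101$ elements $u$ with $(u,\langle\rangle)\in\mathcal S$. By (R3), remove the names inspected by their pairwise comparisons on $P$. Their relative order is then the same on all extensions, and the least of them is the required solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Start with the empty word and all pools of size $n=\lfloor\rho N/2\rfloor$. Since $\binom Nn\ge(2/\rho)^n$, the surplus is at least $n$.

Follow the reduction step by step. For a tree, give its outcome on $P$ and remove the inspected names by (R3). For a call to $\LOP$, use Lemma~\ref{lem:force}. All answers are valid on all extensions of the final condition, and the total cost is $\poly$.

If $N$ exceeds a suitable fixed power of $d$, the final surplus is positive, so some pool contains a name $x$. Appending $x$ to $P$, marked or unmarked, gives two extensions on which the reduction can produce the same output. But $\top\nm p$ holds for exactly one of them.

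The statement about ranked orders follows because the reduction to $\Least$ in Theorem~\ref{thm:ranked} is black-box.
\end{proof}

\section{Complexity of Entailment for a Fixed Order}\label{sec:fixed}

Preferences are often specified by giving each state a vector of costs and comparing the vectors by a fixed rule. An order $\prec$ on $\Q^d$ is \emph{semilinear} if it is defined by a Boolean combination of linear inequalities with rational coefficients. In this section, $d$ and $\prec$ are fixed.

\problemdef{$\SE_\prec$}{Formulas $\varphi,\psi$, circuits for $S$ and $\ell$, an integer $q\ge1$, and a circuit for a map $\kappa\colon S\to\mathbb Z^d$, with numbers in binary}{Does $\varphi\nm\psi$ hold when states $s$ are ordered by their costs $\kappa(s)/q$}

SMK's lexicographic order is the special case in which $d=1$ and the cost of a string is minus its numerical value. In the \emph{unary version}, the input also contains a bound, in unary, on $q$ and on the absolute values of all entries of $\kappa$.

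A matching $(a_i,b_i)_i$ in $\Q^d$ is \emph{arithmetic} if both $(a_i)_i$ and $(b_i)_i$ are arithmetic progressions.

\begin{theorem}\label{thm:fixed}
Let $\prec$ be a semilinear order on $\Q^d$.
\begin{enumerate}[(i)]
\item If $\lambda(\prec)=k<\infty$, then $\SE_\prec$ is $\coBH_{2k+1}$-complete.
\item If $\lambda(\prec)=\infty$ and arithmetic matchings have bounded length, then $\SE_\prec$ is $\Delta_2^p$-complete.
\item If arithmetic matchings have unbounded length, then $\SE_\prec$ is $\Pi_2^p$-complete.
\end{enumerate}
The unary version is $\coBH_{2k+1}$-complete in case \textup{(i)} and $\Theta_2^p$-complete otherwise. All lower bounds hold for the query $\top\nm p$.
\end{theorem}

Fix affine forms $h_l(x,y)=f_l(x)-g_l(y)$, $1\le l\le r$, with integer coefficients, whose sign vector $\sigma(x,y)\in\{-,0,+\}^r$ determines whether $y\prec x$. The pairs with a given sign vector form a convex set.

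We first show that long semi-ladders, if they exist at all, can be written with small numbers.

\begin{lemma}\label{lem:ladder}
If $\lambda(\prec)=\infty$, then for every $K$ there is a semi-ladder of length $K$ whose vectors have numerators and a common denominator of magnitude $O(K)$. Each term is computable from $K$ and its index in time polynomial in $\log K$.
\end{lemma}
\begin{proof}
By Ramsey's theorem, there is a semi-ladder $(a_i,b_i)_{i=1,2,3}$ with two properties. The vector $\sigma(a_i,b_j)$ depends only on the sign of $i-j$. For each $l$, the three values $f_l(a_i)$ are all equal or pairwise distinct. Call $l$ \emph{idle} if they are equal. In that case $h_l(a_i,b_2)$ does not depend on $i$, so $h_l$ has the same sign on all nine pairs.

Interpolate linearly between consecutive indices to obtain $a(t)$ and $b(t)$ for rational $t\in[1,3]$. By convexity, an idle form has constant sign on all pairs $(a(t),b(s))$. Convexity also gives $b(t)\prec a(t)$ and $b(1)\not\prec a(t)$ for $t\in[2,3]$. For such $t$, put
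\[
\theta(t)=\inf\{s\in[1,3]\mid b(s)\prec a(t)\}.
\]
By quantifier elimination for linear rational arithmetic, $\theta$ is piecewise affine with rational coefficients.

The truth value of $b(s)\prec a(t)$ is not constant for $s$ near $\theta(t)$. So $f_l(a(t))=g_l(b(\theta(t)))$ for some non-idle $l$. For non-idle $l$, the function $f_l(a(t))$ is injective on $[2,3]$. Hence $\theta$ takes each value at most $r$ times.

For each $t$, either the infimum is attained, or the set contains an interval with left end $\theta(t)$. The length of that interval can be chosen piecewise affine in $t$. So there are a rational interval $J$ of positive length and a rational $\eta_0>0$ such that $\theta$ is affine and non-constant on $J$, and one of the following holds:
\begin{itemize}
\item $b(\theta(t))\prec a(t)$ for all $t\in J$;
\item $b(\theta(t)+\eta)\prec a(t)$ for all $t\in J$ and $0<\eta\le\eta_0$.
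\end{itemize}

Choose equally spaced $t_1,\dots,t_K\in J$, starting at an endpoint, such that $\theta(t_i)$ increases in steps of $\gamma/K$, for a rational constant $\gamma>0$. Put $\eta=0$ in the first case and $\eta=\min(\eta_0,\gamma/2)/K$ in the second. Then $\theta(t_j)+\eta<\theta(t_i)$ for $j<i$. So the pairs $\bigl(a(t_i),b(\theta(t_i)+\eta)\bigr)$ form a semi-ladder. Their coordinates are fixed rational piecewise affine functions of $i/K$ and $1/K$, which gives the bounds.
\end{proof}

Matchings behave differently, since long ones may need large numbers. Call an arithmetic matching \emph{regular} if $\sigma(a_i,b_j)$ depends only on the sign of $i-j$. For $q\le2^n$, let $V_{n,q}$ be the set of vectors $z/q$ with $z\in\mathbb Z^d\cap[-2^n,2^n]^d$.

\begin{lemma}\label{lem:gap}
Suppose regular arithmetic matchings have bounded length. Then all arithmetic matchings have bounded length, and matchings inside $V_{n,q}$ have length $O(n^r)$.
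\end{lemma}
\begin{proof}
Choose $K\ge1$ such that there is no regular arithmetic matching of length $K+1$, and put $\delta=1/(4K)$. Call two pairs \emph{similar} if, for each $l$, their values under $h_l$ are both zero, or have the same sign and differ by a factor of at most $1+\delta$. We claim that a matching of pairwise similar pairs has length at most $(8K+1)^r$.

For each $l$ such that $h_l$ is non-zero on the matching, let $w_l$ be its least absolute value there. Colour a pair $(a,b)$ by the residues of $\lfloor g_l(b)/(\delta w_l)\rfloor$ modulo $8K+1$, for these $l$. Suppose two pairs $(a_0,b_0)$ and $(a_1,b_1)$ of the matching have the same colour. Extend them to arithmetic progressions $(a_i,b_i)_{0\le i\le K}$.

Fix $l$, and put $s_i=h_l(a_i,b_i)$ and $\Delta=g_l(b_1)-g_l(b_0)$. Then
\[
h_l(a_i,b_j)=s_i+(i-j)\Delta,\qquad s_i=s_0+i(s_1-s_0).
\]
If $s_0=s_1=0$, the sign of $h_l(a_i,b_j)$ depends only on that of $i-j$. Otherwise $|s_i-s_0|\le K\delta w_l=w_l/4$. So $s_i$ has the sign of $s_0$, and $\frac34w_l\le|s_i|\le\frac32w_l$. Equality of the colours leaves two possibilities.
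\begin{itemize}
\item $|\Delta|<\delta w_l$. Then $h_l(a_i,b_j)$ always has the sign of $s_0$.
\item $|\Delta|>8K\delta w_l=2w_l$. Then, for $i\ne j$, it has the sign of $(i-j)\Delta$.
\end{itemize}
Thus $\sigma(a_i,b_j)$ depends only on the sign of $i-j$. The first two pairs form a matching, so the whole progression is a regular arithmetic matching. This contradiction proves the claim.

Along an arithmetic matching, each $h_l(a_i,b_i)$ is affine in $i$. Consider $t$ consecutive indices at distance at least $t/\delta$ from the zeros of the non-constant ones among these functions. They give pairwise similar pairs. Every sufficiently long matching has such indices for $t=(8K+1)^r+1$. So the length of arithmetic matchings is bounded.

On $V_{n,q}$, the values of $qh_l$ are integers of magnitude $2^{O(n)}$. Hence the pairs fall into $O(n^r)$ classes of pairwise similar pairs, and the claim applies to each class.
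\end{proof}

Lemma~\ref{lem:upper}(b) would now give membership in $\Stwo$. Because the costs are explicit, greedy set cover does better. We use Barvinok's theorem (1994): in fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

\begin{lemma}\label{lem:greedy}
If regular arithmetic matchings have bounded length, then $\SE_\prec\in\Delta_2^p$.
\end{lemma}
\begin{proof}
All costs lie in $V=V_{n,q}$, where $n$ is the input length. For $Y\subseteq V$, let ${\uparrow}Y$ be the set of $x\in V$ such that $y\prec x$ for some $y\in Y$.

If $Y$ is given as a list, ${\uparrow}Y$ consists of the grid points in certain cells of an arrangement of $O(|Y|+1)$ hyperplanes. In fixed dimension, these cells can be listed in polynomial time. After scaling by $q$, strict inequalities on integer points can be replaced by weak ones. So $|{\uparrow}Y|$ is computable in polynomial time by Barvinok's theorem.

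Let $B'$ be the set of costs of states in $B$, and start with $Y=\emptyset$. By binary search and prefix search with an $\NP$ oracle, find $y\in B'$ that maximises $|{\uparrow}(Y\cup\{y\})|$, and add it to $Y$. Repeat until no increase is possible. Then ${\uparrow}Y={\uparrow}B'$.

As in Lemma~\ref{lem:upper}(b), an inclusion-minimal $Y^*\subseteq B'$ with ${\uparrow}Y^*={\uparrow}B'$ yields a matching inside $V$. So $|Y^*|=O(n^r)$ by Lemma~\ref{lem:gap}. Each round covers at least a fraction $1/|Y^*|$ of ${\uparrow}B'\setminus{\uparrow}Y$. Hence there are $O(n^r\log|V|)$ rounds.

A final $\NP$ query asks whether some state in $A$ has its cost outside ${\uparrow}Y$. By Lemma~\ref{lem:dom}, this decides the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) The proof of Theorem~\ref{thm:classes}(i) applies to both versions. Its lower bound uses only $2k+1$ fixed vectors.

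(ii) Membership is Lemma~\ref{lem:greedy}. For hardness, take a formula in $n$ variables and the semi-ladder of Lemma~\ref{lem:ladder} with $K=2^n$. Apply Lemma~\ref{lem:constr}(a) to the pairs $(t,w)$ in which $w$ is a satisfying assignment and $1\le t\le w$. Then $T$ is the largest satisfying assignment, or $0$ if there is none.

(iii) Membership follows from Lemma~\ref{lem:dom}. By Lemma~\ref{lem:gap}, there are arbitrarily long regular arithmetic matchings. So one triple of sign vectors, for $i<j$, $i=j$ and $i>j$, is realised at every length.

Given $K=2^n$, we look for $a,b,u,v\in\Q^d$ such that $\sigma(a+iu,b+jv)$ agrees with this triple for all $0\le i,j\le K$. By convexity, it suffices to require this for
\[
(i,j)\in\{(0,0),(K,K),(0,1),(0,K),(K-1,K)\}
\]
and the transposed pairs. This is a feasible system with a constant number of unknowns, equations and strict inequalities, and its coefficients have $O(n)$ bits. Fourier--Motzkin elimination finds a rational solution in polynomial time. So the costs in Lemma~\ref{lem:constr}(b) are computed by a small circuit, and $\Pi_2^p$-hardness follows.

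Finally, consider the unary version with $\lambda(\prec)=\infty$. There are polynomially many costs, and the $b_i$ of an alternating sequence have distinct costs. So the number $T$ of Lemma~\ref{lem:upper} is polynomially bounded, and logarithmically many $\NP$ queries determine it. For hardness, combine Lemmas~\ref{lem:ladder} and~\ref{lem:constr}(a), using the pairs $(t,w)$ in which $w$ is a clique of size $t\ge1$ in a given graph. Here $K$ is the number of vertices, so the costs have polynomial magnitude.
\end{proof}

\begin{example}
The usual order on $\Q$, the threshold order $y+1<x$, and the lexicographic and leximin orders have $\lambda=\infty$ and $\mu=1$. They give $\Delta_2^p$-complete problems. The Pareto order on $\Q^2$ has the arithmetic matchings $b_i=(i,-i)$, $a_i=b_i+(\frac12,\frac12)$. It gives a $\Pi_2^p$-complete problem.

The two trichotomies have different boundaries. Put $(0,s)\prec(1,t)$ if $0<s<t<2s$, with no other relations. The pairs with $s=2^i$ and $t=3\cdot2^{i-1}$ form arbitrarily long matchings. So the class of finite suborders gives a $\Pi_2^p$-complete problem. However, any three values $s_1<s_2<s_3$ in a matching satisfy $s_3\ge2s_1$. So arithmetic matchings have length at most four, and $\SE_\prec$ is $\Delta_2^p$-complete.
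\end{example}

\section{Implications for $\TPL$ and $\PDL$}\label{sec:teams}

To characterise System~P for $\PDL$, SMK introduced the following condition.
\begin{quote}
$(\triangle)$ Every state whose team has at least two members lies above a state labelled by a proper subteam.
\end{quote}

\begin{corollary}\label{cor:teams}
\begin{enumerate}[(a)]
\item Theorems~\ref{thm:classes}, \ref{thm:ranked} and~\ref{thm:fixed} hold for $\TPL$, and for $\PDL$ under the additional promise $(\triangle)$.
\item For $\PDL$ without that promise, their upper bounds hold for each fixed pair $\varphi,\psi$, and their lower bounds hold for $\top\nm p$.
\item For $\PDL$ with neither restriction, $\SE(\C)$ and $\SE_\prec$ are $\Pi_2^p$-complete for every $\C$ with a non-empty member and every semilinear $\prec$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bounds in (a) and (b), use singleton teams, which satisfy $(\triangle)$ trivially.

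The upper bounds only require $A$ and $B$ to be decidable in polynomial time. For $\TPL$, test each member of the team. For fixed $\PDL$-formulas, restrict the team to their variables and consult a finite table. Under $(\triangle)$, preservation under subteams shows that a minimal $\varphi$-state has a team with at most one member. Deleting all states with larger teams preserves the shape and the set of minimal $\varphi$-states. On the remaining teams, all dependence atoms are true.

In (c), membership holds because model checking for $\PDL$ is in $\NP$, as SMK observed. For hardness, we adapt the model checking reduction of Ebbing and Lohmann (2012). Consider $\forall x\exists w\,\chi$, with $\chi$ in conjunctive normal form and without tautological clauses. For a clause $C$, let the valuation $v_C$ make $r_j$ true if and only if $w_j$ occurs in $C$, and $p_j$ true if and only if $w_j$ occurs positively in $C$.

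Label the state $x$ by the team of all $v_C$ such that $x$ makes no literal of $C$ true. Put $\psi=\bigvee_j(r_j\land{=}(p_j))$. The team satisfies $\psi$ exactly when these clauses can be distributed among the variables $w_j$ so that each $w_j$ occurs, with a single sign, in all clauses it receives. This is equivalent to $\exists w\,\chi(x,w)$.

Give the states the empty order, by mapping them all to one element. Then $\top\nm\psi$ holds if and only if $\forall x\exists w\,\chi$ does.
\end{proof}

\section{Conclusion}

For succinct models over a class of shapes, semi-ladders and matchings decide which of three complexity ranges applies. The postulates (DR$_k$) mark the boundary of $\Pi_2^p$-completeness, provided the polynomial hierarchy does not collapse. For fixed semilinear orders, every case has a completeness result.

The middle case of Theorem~\ref{thm:classes} is not a completeness result in general. Its bounds meet, up to Turing reductions, if the promise version of $\Stwo$ collapses to $\Delta_2^p$. Theorem~\ref{thm:sep} shows that under black-box reductions this case contains at least two levels. It remains open which classes are equivalent to $\LOP$, and whether the postulates (DR$_k$) give a strict hierarchy. Several of our lower bounds duplicate elements, so classifying models that must belong to a class without duplication is a separate problem.

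\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N.; Blum, M.; Fiat, A.; Kannan, S.; Naor, M.; and Ostrovsky, R. 1994. Matching nuts and bolts. In \emph{SODA}.

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. \emph{Ann.\ of Math.} 194.

Barvinok, A. 1994. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Math.\ Oper.\ Res.} 19.

Beigel, R. 1991. Bounded queries to SAT and the Boolean hierarchy. \emph{Theor.\ Comput.\ Sci.} 84.

Bernreiter, M.; Maly, J.; and Woltran, S. 2021. Choice logics and their computational properties. arXiv:2106.05052.

Booth, R., and Varzinczak, I. 2021. Conditional inference under disjunctive rationality. In \emph{AAAI}.

Cai, J.-Y. 2007. $\Stwo\subseteq\mathsf{ZPP}^{\NP}$. \emph{J.\ Comput.\ Syst.\ Sci.} 73.

Cai, J.-Y.; Gundermann, T.; Hartmanis, J.; Hemachandra, L.; Sewelson, V.; Wagner, K.; and Wechsung, G. 1988. The Boolean hierarchy I: Structural properties. \emph{SIAM J.\ Comput.} 17.

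Canetti, R. 1996. More on BPP and the polynomial-time hierarchy. \emph{Inf.\ Process.\ Lett.} 57.

Ebbing, J., and Lohmann, P. 2012. Complexity of model checking for modal dependence logic. In \emph{SOFSEM}.

Eiter, T., and Gottlob, G. 1992. On the complexity of propositional knowledge base revision, updates, and counterfactuals. \emph{Artif.\ Intell.} 57.

Eiter, T., and Gottlob, G. 1993. Propositional circumscription and extended closed-world reasoning are $\Pi_2^P$-complete. \emph{Theor.\ Comput.\ Sci.} 114.

Fabia\'nski, G.; Pilipczuk, M.; Siebertz, S.; and Toru\'nczyk, S. 2019. Progressive algorithms for domination and independence. In \emph{STACS}. arXiv:1811.06799.

Fishburn, P. 1970. Intransitive indifference with unequal indifference intervals. \emph{J.\ Math.\ Psych.} 7.

Fleming, N.; G\'al, A.; Imrek, D.; and Marciot, C. 2026. Separations above TFNP from Sherali-Adams lower bounds. arXiv:2602.16810.

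Freund, M. 1993. Injective models and disjunctive relations. \emph{J.\ Log.\ Comput.} 3.

Hirsch, E., and Volkovich, I. 2026. Upper and lower bounds for the Linear Ordering Principle. In \emph{STACS}. arXiv:2503.19188.

Kirousis, L., and Kolaitis, P. 2004. A dichotomy in the complexity of propositional circumscription. \emph{Theory Comput.\ Syst.} 37.

Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.

Korten, O., and Pitassi, T. 2024. Strong vs.\ weak range avoidance and the Linear Ordering Principle. In \emph{FOCS}.

Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artif.\ Intell.} 44.

Krentel, M. 1988. The complexity of optimization problems. \emph{J.\ Comput.\ Syst.\ Sci.} 36.

Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artif.\ Intell.} 55.

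Lipton, R., and Young, N. 1994. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}.

Russell, A., and Sundaram, R. 1998. Symmetric alternation captures BPP. \emph{Comput.\ Complex.} 7.

Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{KR}, 523--533. arXiv:2505.08522.

Wagner, K. 1987. More complicated questions about maxima and minima, and some closures of NP. \emph{Theor.\ Comput.\ Sci.} 51.

\endgroup
\end{document}
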